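# Stable but not estimable: lower bounds for degeneracy-restricted ERGMs with subgraph counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Degeneracy-restricted exponential random graph models (DERGMs) were introduced by Karwa, Petrović and Bajić as a remedy for the ill behavior of ERGMs. Confining the support to graphs of degeneracy at most $k$ makes statistics such as the triangle count stable. We ask how accurately these models can be fitted from one network when $k\ge2$ is fixed, the number $n$ of nodes grows, and the parameters are not rescaled with $n$.

We prove that if the sufficient statistics are stable subgraph counts, then no coefficient other than that of the triangle has an estimator that is consistent at all parameter values. This includes the edge coefficient. The triangle coefficient has minimax error of order at least $(\log n)^{-1/2}$. For models built from edges, edgewise shared partners and stable counts of graphs without leaves, we determine the ratio of the normalizing constant to the support size up to a constant factor. Up to constant factors, these models have the Hellinger affinities of a single Poisson variable with mean $k(k-1)^2e^\beta\log n$, where $\beta$ is an effective triangle coefficient, and the rate $(\log n)^{-1/2}$ is attained for $\beta$. An example shows that this description can fail for graphs with leaves.

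## 1 Introduction

Exponential family random graph models (ERGMs) describe a network through a few statistics, most often counts of small subgraphs. Many natural specifications put nearly all of their mass on unrealistic graphs, a defect that Schweinberger (2011) traced to *unstable* sufficient statistics. Karwa, Petrović and Bajić (2022), henceforth KPB, proposed to remove the instability by restricting the support.

**Definition 1 (Degeneracy).** An order of the vertices of a graph is *admissible* if every vertex has at most $k$ earlier neighbors. A graph with such an order is *$k$-degenerate*. Let $\mathcal G_{n,k}$ be the set of $k$-degenerate graphs on $[n]$, and let $S_k(n)=|\mathcal G_{n,k}|$. A member is *maximal* if it has $kn-\binom{k+1}2$ edges, the largest possible number.

**Definition 2 (DERGM and stability, KPB).** The DERGM with statistics $t=(t_1,\dots,t_d)$ and parameter $\theta\in\mathbb R^d$ is
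$$P_\theta(g)=\frac{\exp\{\theta^Tt(g)\}}{c_k(\theta)},\qquad g\in\mathcal G_{n,k}.$$
A statistic is *stable* if its maximum over $\mathcal G_{n,k}$ is $o(\log S_k(n))$.

For fixed $k$, KPB show that $\log S_k(n)=\Theta(n\log n)$ and that the edge count $e(g)$ and triangle count $\triangle(g)$ are stable. Under a bound on the number of near-modes, they prove that a stable DERGM does not concentrate on them. They then fit $\theta$ by maximum likelihood.

The natural next step would be to prove that stable DERGMs can be estimated consistently. We show that, for subgraph counts, this step is possible for at most one coefficient, and then only at a logarithmic rate.

Earlier work on estimability concerns other models. In dense ERGMs, different parameters can give the same graph limit (Chatterjee and Diaconis, 2013). In sparse dyad-independent models, the effective sample size can drop from order $n^2$ to order $n$ (Krivitsky and Kolaczyk, 2015). Consistent estimators are known under local dependence (Schweinberger and Stewart, 2020), and for a sparse model that counts vertices in triangles, with a coefficient of order $\log n$ (Chakraborty, van der Hofstad and den Hollander, 2024).

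The closest combinatorial work is that of Angel and Kolesnik (2018). Their minimally susceptible graphs are essentially the maximal $k$-degenerate graphs. They count these up to a factor $e^{o(n)}$, and show that forbidding triangles costs only $e^{o(n)}$. The effects studied here lie inside that error term. We need ratios of normalizing constants up to a bounded factor, and we must include non-maximal graphs.

**Remark 1.** Our results concern fixed $k\ge2$. They do not cover parameters with offsets of order $\log n$, or stable degree statistics such as the geometrically weighted degree count.

The rest of the paper is organized as follows. Section 2 describes the stable subgraph counts and states two counting theorems. Section 3 derives the bounds on estimation. Section 4 proves the counting theorems by means of a growth process for $\mathcal G_{n,k}$, and Section 5 concludes.

## 2 Stability and the normalizing constant of DERGMs

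**Order notation.** Throughout, $k\ge2$ is fixed, $n$ is large, and
$$\kappa=k(k-1)^2.$$
The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

### 2.1 Stable subgraph counts

**Definition 3 (Knots and reducible statistics).** An *$r$-knot* is a connected graph with at most $r$ vertices, minimum degree at least two, and more edges than vertices. Given a graph $g$ with an admissible order, a vertex *ends* a knot in $g$ if it is the last vertex of that subgraph. Let $X_r$ be the number of vertices that end an $r$-knot.

An isomorphism-invariant statistic $F$ *reduces to $(\alpha,\beta)$*, with constants $(r,B)$, if $|\alpha|,|\beta|\le B$ and
$$|F(g)-\alpha e(g)-\beta\triangle(g)|\le BX_r$$
for every $k$-degenerate $g$ and every admissible order.

Linear combinations of reducible statistics are reducible. Let $t_H(g)$ be the number of subgraphs of $g$ isomorphic to $H$. We always assume that $H$ has no isolated vertices. If $H$ is not $k$-degenerate, then $t_H$ vanishes on $\mathcal G_{n,k}$.

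**Proposition 1.** *Let $H$ be $k$-degenerate.*

1. *The count $t_H$ is stable if and only if the vertices of degree at most $k$ in $H$ are pairwise adjacent.*
2. *If $t_H$ is stable and $H\notin\{K_2,K_3\}$, then $H$ contains a knot. If moreover $H$ has no leaf, then $t_H$ reduces to $(0,0)$.*
3. *Let $f(0)=0$, let $f$ have bounded increments, and let $\mathrm{sp}(uv)$ be the number of common neighbors of $u$ and $v$. Then $\sum_{uv\in E(g)}f(\mathrm{sp}(uv))$ reduces to $(0,3f(1))$.*

Part 3 covers the geometrically weighted edgewise shared partner statistic with fixed nonnegative decay. Part 1 is a simple case of the extremal theory of subgraph counts in degenerate graphs; see Huynh and Wood (2022) and Liu (2021).

*Proof.* (1) Suppose two nonadjacent vertices have degree at most $k$. Replacing each by $\lfloor n/3\rfloor$ twins gives a $k$-degenerate graph with $\Omega(n^2)$ copies of $H$.

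Otherwise, take an admissible order of $g$ and direct each edge to its earlier endpoint. Within a copy of $H$, the vertices with no incoming edge are pairwise nonadjacent and have degree at most $k$. So the last vertex is the only such vertex, and the whole copy is reachable from it. Since out-degrees are at most $k$, each vertex is last in $O(1)$ copies. Thus $t_H=O(n)$. Taking $g=H$ also shows that $H$ is connected.

(2) The path on three vertices is unstable, so $H$ has $v\ge4$ vertices. Its vertices of degree at most two form a clique. By connectedness there are at most two of them, and at most one is a leaf. Hence $2e(H)\ge3v-3>2v$, and repeatedly deleting leaves produces a knot. If $H$ has no leaf, it is itself a knot, and the argument for (1) gives $t_H\le CX_v$.

(3) Add the vertices in order. Each addition changes the statistic and the triangle count by $O(1)$. If the new vertex ends no $5$-knot, its earlier neighbors span at most one edge, and that edge was in no triangle before. The change is then $3f(1)$ times the number of new triangles. ∎

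### 2.2 The normalizing constant

**Theorem 1 (Normalizing constant of DERGMs).** *If $F$ reduces to $(\alpha,\beta)$ with constants $(r,B)$, then*
$$\sum_{g\in\mathcal G_{n,k}}e^{F(g)}\asymp S_k(n)\,e^{\alpha kn}\,n^{\kappa(e^\beta-1)}.$$
*The same holds when the sum is restricted to maximal graphs. The implied constants depend only on $k,r,B$.*

Thus the edge term acts, up to a bounded factor, as if the edge count were constant. The triangle term acts as if the triangle count were Poisson with mean $\kappa\log n$. To handle graphs with leaves we need one more result.

**Theorem 2 (Graphs without small knots).** *For every $r$ there is $c>0$ such that at least $cS_k(n)$ graphs in $\mathcal G_{n,k}$ contain no $r$-knot.*

Both theorems are proved in Section 4.

## 3 Estimation of DERGMs

Write $\operatorname{aff}(P,P')=\sum_g\sqrt{P(g)P'(g)}$ for the Hellinger affinity. We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). If a real parameter takes values at distance $s$ under $P$ and $P'$, then every estimator satisfies
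$$P(\text{error}\ge s/2)+P'(\text{error}\ge s/2)\ \ge\ \sum_g\min\{P(g),P'(g)\}\ \ge\ \tfrac12\operatorname{aff}(P,P')^2.\tag{1}$$

### 3.1 Models with reducible statistics

**Theorem 3 (One estimable direction).** *Suppose each $t_i$ reduces to $(\alpha_i,\beta_i)$. Put $\beta=\sum_i\theta_i\beta_i$ and $\beta'=\sum_i\theta'_i\beta_i$. The following hold uniformly for $\theta,\theta'$ in a bounded set.*

1. *We have $\operatorname{aff}(P_\theta,P_{\theta'})\asymp n^{-\frac\kappa2(e^{\beta/2}-e^{\beta'/2})^2}$.*
2. *If $|\beta-\beta'|=O((\log n)^{-1/2})$, then $P_\theta$ and $P_{\theta'}$ are mutually contiguous.*
3. *Under $P_\theta$, the estimator $\hat\beta=\log\frac{\triangle(G)+1}{\kappa\log n}$ has error $O_P((\log n)^{-1/2})$.*
4. *The graph $G$ is maximal with probability at least $c$. If the edge count is one of the statistics, the MLE therefore fails to exist with probability at least $c$.*

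The expression in part 1 is the affinity of two Poisson laws with means $\kappa e^\beta\log n$ and $\kappa e^{\beta'}\log n$. By part 2, a consistently estimable function of $\theta$ must be a function of $\beta$. If some $\beta_i\ne0$, part 1 and (1) show that the rate in part 3 is optimal.

*Proof.* Apply Theorem 1 to the identities
$$\operatorname{aff}(P_\theta,P_{\theta'})=\frac{c_k((\theta+\theta')/2)}{\sqrt{c_k(\theta)c_k(\theta')}},\qquad 
\mathbb E_\theta\Big[\frac{P_{\theta'}(G)^2}{P_\theta(G)^2}\Big]=\frac{c_k(2\theta'-\theta)\,c_k(\theta)}{c_k(\theta')^2}.$$
The first gives part 1. The second is at most $Cn^{C(\beta-\beta')^2}$, which gives part 2 by Cauchy–Schwarz and symmetry.

Put $\lambda_n=\kappa e^\beta\log n$. Theorem 1, applied to $\theta^Tt+s\triangle$, gives $\mathbb E_\theta e^{s\triangle}\asymp\exp\{\lambda_n(e^s-1)\}$ for $|s|\le1$. Taking $s=\pm\lambda_n^{-1/2}$ yields
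$$\mathbb E_\theta\exp\big\{|\triangle-\lambda_n|/\sqrt{\lambda_n}\big\}\le C,\tag{2}$$
and part 3 follows.

The first claim of part 4 follows from the statement on maximal graphs in Theorem 1. For a maximal graph, the likelihood is strictly increasing in the edge coefficient, so it has no maximizer. ∎

### 3.2 All stable subgraph counts

**Theorem 4 (Lower bounds for stable DERGMs).** *Let $t=(t_{H_1},\dots,t_{H_d})$ be stable, and let $\mathbf 1_i$ be the $i$-th unit vector. There is $c>0$ such that, for all large $n$, every estimator $\hat\theta_i$ satisfies*
$$\max_{\theta\in\{0,\,s\mathbf 1_i,\,-s\mathbf 1_i\}}P_\theta\big(|\hat\theta_i-\theta_i|\ge s/2\big)\ge c$$
*in each of the following cases:*

1. *$H_i\ne K_3$ and $s>0$ is arbitrary;*
2. *$H_i=K_3$ and $s=(\log n)^{-1/2}$.*

So no coefficient other than the triangle's has an everywhere consistent estimator, even if all remaining coefficients are known to be zero.

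*Proof.* The law $P_0$ is uniform. If $H_i=K_2$, then $P_{s\mathbf 1_i}\ge P_0$ on the maximal graphs, which have $P_0$-probability at least $c$ by Theorem 1.

If $H_i\notin\{K_2,K_3\}$, then $P_{-s\mathbf 1_i}\ge P_0$ on $\{t_{H_i}=0\}$. This set has $P_0$-probability at least $c$ by Proposition 1 and Theorem 2. In both cases the first inequality in (1) applies.

For $H_i=K_3$, use (1) and part 1 of Theorem 3 for the triangle model. ∎

**Remark 2.** KPB's simulations sample *well-ordered* graphs, for which one prescribed vertex order is admissible. Their Section 6.2 suggests that this makes no difference to subgraph counts. In a uniform well-ordered graph, however, the sets of earlier neighbors are independent, and the $j$-th has size $k$ with probability $1-O(1/j)$. The mean triangle count is therefore
$$\sum_{j=3}^n\Big(\tbinom k2+O(1/j)\Big)\frac{kj+O(\log j)}{\binom{j-1}2}=k^2(k-1)\log n+O(1).$$
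By (2), this is asymptotically $k/(k-1)$ times the mean under the uniform law on $\mathcal G_{n,k}$.

## 4 A growth process for $\mathcal G_{n,k}$

We count oriented graphs, which can be grown one vertex at a time, and then correct for the number of orientations. Since $X_r$ increases with $r$, we assume $r\ge k+3$. Call a nonnegative random variable $V$ *light* if, for every $\lambda>0$, the mean of $e^{\lambda V}$ is bounded in terms of $\lambda,k,r,B$ alone. Finite sums of light variables are light.

### 4.1 Coding oriented graphs

An orientation is *admissible* if it is acyclic and all out-degrees are at most $k$. An acyclic orientation of a given graph is determined by its out-degrees, as one sees by repeatedly deleting sinks.

We use the classical breadth-first coding of forests, in a form close to the exploration of Angel and Kolesnik (2018). Given an admissibly oriented graph on $[n]$, first list its sinks in order of label. Then, for $i=1,2,\dots$, append in order of label the unlisted vertices whose out-neighbors all lie among the first $i$ listed. By acyclicity, every vertex gets listed.

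Rename the vertices by their positions. Let $G_j$ be the graph induced on $[j]$, let $N_j$ be the out-neighborhood of $j$, and put
$$p_j=\max N_j\quad(\max\emptyset=0),\qquad \bar p_j=p_j+1,\qquad \xi_i=\#\{j:p_j=i\}.$$
The sequence $p$, called the *skeleton*, is nondecreasing and satisfies $p_j<j$. Conversely, every sequence of sets $N_j$ of size at most $k$ with such a skeleton arises from exactly $n!/\prod_i\xi_i!$ labelled oriented graphs. Indeed, the only condition on the labels is that they increase within each group with a common value of $p_j$.

Let $\mathcal N_i$ be the family of subsets of $[i]$ with maximum $i$ and size at most $k$. A member is *full* if its size is $\min(i,k)$. The number of full members is $b_i=1$ for $i\le k$ and $b_i=\binom{i-1}{k-1}$ for $i\ge k$. There are at most $Cb_i/(i+1)$ other members, and none if $i\le1$.

Define a probability law on skeletons by
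$$\nu(p)=\frac{n!}{W_n}\prod_i\frac{b_i^{\xi_i}}{\xi_i!},$$
where $W_n$ is the normalizing constant. For any function $f$ of $(N_1,\dots,N_n)$, the sum over admissibly oriented graphs $(g,O)$ is
$$\sum_{(g,O)}f=W_n\,\mathbb E_\nu\Big[\prod_jb_{p_j}^{-1}\sum_{N_1\in\mathcal N_{p_1},\dots,N_n\in\mathcal N_{p_n}}f\Big].\tag{3}$$

### 4.2 The skeleton

Let $L$ be the largest $j$ with $p_j\le j/2$, and put
$$Y=\sum_{j\le n}\Big(\frac1{\bar p_j}-\frac1j\Big),\qquad \Xi=1+Y+\log L.$$
Every term of $Y$ is nonnegative, so $\sum_{j\le L}1/\bar p_j\le\Xi$.

**Lemma 1.** *Under $\nu$:*

1. *$\mathbb E\exp\{\mu\sum_{i\in A}\xi_i\}\le\exp\{(\mu+e^\mu)|A|\}$ for every fixed set $A$ and every $\mu>0$;*
2. *$\nu(\xi_0=\dots=\xi_{m-1}=1)\ge e^{-m}$ for $m\le n$;*
3. *$\Xi$ is light.*

*Proof.* Put $Z_i=\xi_0+\dots+\xi_i-(i+1)$. Skeletons correspond to nonnegative walks with steps at least $-1$ and $Z_{-1}=Z_{n-1}=0$. Moreover,
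$$\nu(p)\propto\prod_i\frac{(b_i/b_{i+1})^{Z_i}}{\xi_i!}.$$
We claim that, given $\xi_0,\dots,\xi_{i-1}$, the variable $\xi_i$ is stochastically dominated by the independent sum
$$\mathrm{Poisson}(1)+\mathrm{Bernoulli}\big(1/(Z_{i-1}+1)\big).\tag{4}$$

For $z=(z_i,\dots,z_{n-1})$ with entries in $\{0,\dots,n\}$ and $z_{n-1}=0$, let
$$\omega(z)=\prod_{l>i}\frac1{(z_l-z_{l-1}+1)!},\qquad\tau(z)=\prod_{l\ge i}(b_l/b_{l+1})^{z_l},$$
where $1/s!=0$ for $s<0$. Let $h(y)$ and $h_0(y)$ be the sums of $\omega\tau$ and of $\omega$ over $\{z_i=y\}$. The function $\tau$ is nonincreasing. Log-concavity of $1/s!$ gives $\omega(z)\omega(z')\le\omega(z\vee z')\omega(z\wedge z')$.

The four functions theorem (Ahlswede and Daykin, 1978) concerns nonnegative functions on a finite distributive lattice. It states that if $f_1(z)f_2(z')\le f_3(z\vee z')f_4(z\wedge z')$ for all $z,z'$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. For $y\ge y'$, apply it to
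$$\omega\tau1_{\{z_i=y\}},\qquad\omega1_{\{z_i=y'\}},\qquad\omega1_{\{z_i=y\}},\qquad\omega\tau1_{\{z_i=y'\}}.$$
This gives $h(y)h_0(y')\le h_0(y)h(y')$.

With $N=n-i$, the cycle lemma for first passage from $y$ to $-1$ (Dwass, 1969) gives
$$h_0(y)=\frac{y+1}N\cdot\frac{N^{N-1-y}}{(N-1-y)!}.$$
Thus $h_0(y)/(y+1)$ is nonincreasing, and hence so is $h(y)/(y+1)$. The conditional probability that $\xi_i=s$ is proportional to $h(Z_{i-1}+s-1)/s!$, where $h(-1)=0$. The law (4) is proportional to $(Z_{i-1}+s)/s!$. The likelihood ratio is nonincreasing, which proves the claim.

Part 1 follows by successive conditioning. For part 2, if $Z_{i-1}=0$ then $\xi_i\ge1$, and by (4) equality has conditional probability at least $1/e$.

For part 3, fix $\lambda$ and put $\mu=\lambda/\sqrt m$. If $Z_{i-1}\ge\sqrt m$, then (4) bounds the conditional mean of $e^{\mu Z_i}$ by $(1+C_\lambda/m)e^{\mu Z_{i-1}}$. Otherwise it bounds this mean by $C_\lambda$. Iterating $m$ times,
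$$\mathbb E\exp\{\lambda Z_{m-1}/\sqrt m\}\le C_\lambda m.\tag{5}$$
Summation by parts gives $Y=\sum_{m\le n}Z_{m-1}/(m(m+1))$. Since $\sum m^{-3/2}<3$, Hölder's inequality and (5) give
$$\mathbb Ee^{\lambda Y}\le\prod_{m\ge1}(C_{3\lambda}m)^{m^{-3/2}/3}<\infty.$$
Finally, $p_j\le j/2$ forces $Z_{\lfloor j/2\rfloor}\ge j/2-1$, which has probability at most $Cje^{-c\sqrt j}$ by (5). So all moments of $L$ are bounded. ∎

### 4.3 Knots and triangles

Fix $|\beta|\le B$. Write $e(N)$ for the number of edges inside $N$, and let $w_j$ be the average of $e^{\beta e(N)}$ over the full members $N$ of $\mathcal N_{p_j}$.

**Definition 4 (Growth law).** A *growth law* $Q$ draws $p$ from $\nu$ and then draws $N_1,\dots,N_n$ in turn. With probability $q_j$, the set $N_j$ is a uniform non-full member of $\mathcal N_{p_j}$. Otherwise it is a full member, chosen with probabilities $e^{\beta e(N)}/(b_{p_j}w_j)$. Here $q_j\in[0,1/2]$ may be any function of the *past* $(p,N_1,\dots,N_{j-1})$, with $q_j=0$ if $p_j\le1$.

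Given its size and the past, $N_j$ is uniform up to constant factors. Therefore
$$Q(A\subseteq N_j\mid\text{past})\le C\bar p_j^{\,-|A|}\qquad\text{for }A\subseteq[p_j-1].\tag{6}$$
We also use the standard supermartingale bound. If the indicators $I_j$ are adapted and have conditional means $\tilde I_j$, then
$$\mathbb E_Q\Big[\exp\Big\{\mu\sum I_j-(e^\mu-1)\sum\tilde I_j\Big\}\,\Big|\,p\Big]\le1.\tag{7}$$

Let $\pi_j$ be the conditional probability, given the past, that $j$ ends an $r$-knot. Put $\tilde X_r=\sum_j\pi_j$.

**Lemma 2.** *The variables $X_r$ and $\tilde X_r$ are light, uniformly over growth laws. The probability that some $j>y$ ends an $r$-knot tends to zero as $y\to\infty$, uniformly in $n$.*

*Proof.* Call an event that depends on $x\ge1$ *$\lambda$-likely* if it fails with probability at most $C_\lambda e^{-\lambda x}$. Only large $x$ matters.

Let $\mathcal E(M,x)$ be the event that $\bar p_j\ge j/M$ for all $j>x$. If $\bar p_j<j/M$, the first $\lfloor j/M\rfloor$ of the $\xi_i$ sum to at least $j$. By Lemma 1, this has probability at most $e^{-\lambda j}$ when $M=\lambda+1+e^{\lambda+1}$. So for every $\lambda$, some $M$ makes $\mathcal E(M,x)$ $\lambda$-likely.

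*Step 1: small sets meet few edges.* For nonempty $A\subseteq[m]$, put $\ell(A)=|A|(1+\log(m/|A|))$. We show that for every $\lambda$ there is $M'$ for which the following event is $\lambda$-likely:
$$\text{for all }m\le n\text{ and nonempty }A\subseteq[m],\ \text{at most }x+M'\ell(A)\text{ edges of }G_m\text{ meet }A.\tag{8}$$

Choose $M$ so that $\mathcal E=\mathcal E(M,x/(2k))$ is $\lambda$-likely. The number of edges meeting $A$ is at most
$$x/2+k|A|+\sum_{i\in A}\xi_i+kI,$$
where $I$ counts the $j\in(x/(2k),m]$ for which $N_j\setminus\{p_j\}$ meets $A$. On $\mathcal E$, by (6), the conditional probabilities of these events sum to at most $\sum_{j\le m}\min(1,CM|A|/j)\le CM\ell(A)$.

Now apply Markov's inequality with exponent $2\lambda$, using (7) and Lemma 1. The probability that $\mathcal E$ holds and $A$ violates (8) is at most $e^{-\lambda x-(2\lambda M'-C_\lambda)\ell(A)}$. For large $M'$ this is at most $e^{-\lambda x-4\ell(A)}$. There are at most $e^{\ell(A)}$ sets of size $|A|$, and $\ell(A)\ge\log m$. A union bound over $m$ and $A$ completes the step.

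*Step 2: thin sets.* For $0<\varepsilon<1$, call a sequence of random sets $A_m\subseteq[m]$ *$\varepsilon$-thin* if, for every $\lambda$, it is $\lambda$-likely that
$$|A_m|\le x^{1-\varepsilon}m^\varepsilon\quad\text{for all }m\le n.$$
Only $m>x$ matters, so increasing $\varepsilon$ preserves thinness. By rescaling $x$, the bound may be multiplied by any fixed $\eta>0$. In particular, a union of two $\varepsilon$-thin sequences is $\varepsilon$-thin. We need three facts.

(a) *If $A_m$ is $\varepsilon$-thin and $\varepsilon<1/2$, its closed neighborhood in $G_m$ is $2\varepsilon$-thin.* Put $y=m/x>1$ and use (8) with $x/2$ in place of $x$. If $|A_m|\le\eta xy^\varepsilon$, the neighborhood has size at most
$$x/2+(M'+1)\,\eta xy^\varepsilon\big(1+\log(y/\eta)\big).$$
This is at most $xy^{2\varepsilon}$ when $\eta$ is small in terms of $M'$ and $\varepsilon$.

(b) *The set of vertices of degree above $m^\varepsilon$ in $G_m$ is $\varepsilon$-thin.* If there are $a$ of them, (8) gives $am^\varepsilon/2\le x+M'a(1+\log m)$. For $m>x$ and large $x$, this forces $a\le x$.

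Now fix $\varepsilon=1/(2^{r+4}r)$. Call $j\le m$ an *$m$-closer* if two members of $N_j$ are joined in $G_{j-1}$ by a path of length at most $r$ whose vertices all have degree at most $m^\varepsilon$ in $G_{j-1}$.

(c) *The set of $m$-closers is $2r\varepsilon$-thin.* By (6), the conditional probability that $j$ is an $m$-closer is at most $Cm^{r\varepsilon}/\bar p_j$. For $m>x$, put $b=x^{1-2r\varepsilon}m^{2r\varepsilon}\ge\max(x,m^{2r\varepsilon})$. By (7) with $\mu=4\lambda$, the probability that $\mathcal E(M,x/2)$ holds and more than $b/2$ indices $j>x/2$ are $m$-closers is at most
$$\exp\{-\lambda x-\lambda m^{2r\varepsilon}+C_\lambda Mm^{r\varepsilon}(1+\log m)\}.$$
Summing over $m$ proves (c).

Let $\Lambda_m$ be the set of vertices within distance $r+1$, in $G_m$, of an $m$-closer or of a vertex of degree above $m^\varepsilon$. By (a), (b) and (c), $\Lambda_m$ is $1/4$-thin.

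*Step 3: ending a knot takes two coincidences.* Given $j$, let $m=\min(n,2^{\lceil\log_2j\rceil})$, so that $m/2<j\le m$. Measure degrees and distances in $G_{j-1}$. Call a vertex *exposed* if it is within distance $r$ of an $m$-closer or of a vertex of degree above $m^\varepsilon$. Exposed vertices lie in $\Lambda_m$, and if $p_j$ is exposed then $j\in\Lambda_m$.

An unexposed vertex has at most $(r+1)m^{r\varepsilon}$ vertices within distance $r$. It also lies in no connected subgraph of $G_{j-1}$ that has at most $r$ vertices and contains a cycle, since the last vertex of that cycle would be an $m$-closer.

List $N_j$ in decreasing order, starting with $p_j$. Call an entry *special* if it is exposed, or is within distance $r$ of an unexposed entry listed before it. We claim that if $j$ ends an $r$-knot $\Gamma$, then at least two entries are special.

In a component of $\Gamma-j$ that contains a cycle, every neighbor of $j$ is exposed. A tree component contains at least two neighbors of $j$, and all but at most one of them are special. This proves the claim if $\Gamma-j$ is disconnected or contains a cycle. If $\Gamma-j$ is a tree, then $j$ has at least three neighbors in it, and the claim holds again.

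Given the preceding entries, a special entry has at most $s=|\Lambda_m|+k(r+1)m^{r\varepsilon}$ possible values. By (6),
$$\pi_j\le C\,\frac{s^2}{\bar p_j^{\,2}}+C\,1_{\{j\in\Lambda_m\}}\frac s{\bar p_j}.$$
For suitable $M$ and any fixed $\eta$, it is $\lambda$-likely that $\mathcal E(M,x)$ holds and $s\le\eta x^{3/4}m^{1/4}$ for every $m$. The indices $j>x$ with a given $m$ then contribute at most $CM^2\eta^2x^{3/2}m^{-1/2}$. Taking $\eta$ small and summing over the values of $m$, we get
$$\sum_{j>y}\pi_j\le x^{3/2}y^{-1/2}\qquad\text{for all }y\ge x.\tag{9}$$

On this event $\tilde X_r\le2x$, so $\tilde X_r$ is light. By (7) and Cauchy–Schwarz, so is $X_r$. Finally, stop the process just before the sum in (9) exceeds its bound. This shows that some $j>y$ ends an $r$-knot with probability at most $Ce^{-x}+x^{3/2}y^{-1/2}$. Take $x=\log y$. ∎

**Lemma 3.** *Let $F$ reduce to $(\alpha,\beta)$, and let $D$ be the number of non-full sets $N_j$. Under any growth law,*
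$$F(G)-\beta\triangle(G)+\sum_j\log w_j=\alpha kn+\kappa(e^\beta-1)\log n+O(\Xi+X_r+\tilde X_r+D),$$
*with an implied constant that depends only on $k,r,B$.*

*Proof.* Put $d_u=k-|N_u|$. Only $O(\Xi)$ indices have $p_j<k$, so $\sum_ud_u=O(\Xi+D)$. Since $e(G)=kn-\sum_ud_u$, it remains to estimate $\sum_j\log w_j$.

Let $\mu_j$ be the average of $e(N)$ over full $N\in\mathcal N_{p_j}$. A choice with $e(N)\ge2$ makes $j$ end a $5$-knot, so such choices form a fraction $O(\pi_j)$ of the full sets. Hence
$$\log w_j=(e^\beta-1)\mu_j+O(\mu_j^2+\pi_j).$$
For $i=p_j>k$, a full set consists of $i$ and $k-1$ members of $[i-1]$. Therefore
$$\mu_j=(k-1)\frac{|N_i|}{i-1}+\binom{k-1}2\frac{e(G_{i-1})}{\binom{i-1}2}.$$
In all cases $\mu_j=O(1/\bar p_j)$, so the indices $j\le\max(L,2k)$ contribute $O(\Xi)$.

For the other indices, $p_j>j/2$. Since $k(k-1)+k(k-1)(k-2)=\kappa$,
$$\mu_j=\frac\kappa{\bar p_j}+O\Big(\frac{d_{p_j}}j+\frac{1+\sum_{u<j}d_u}{j^2}\Big).$$
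Here $p_j=u$ forces $u<j<2u$, so the errors sum to $O(1+\sum_ud_u)$. Finally, $\sum_j1/\bar p_j=\log n+O(\Xi)$. ∎

We now show that both sums in Theorem 1 are of order $W_ne^{\alpha kn}n^{\kappa(e^\beta-1)}$. The case $F=0$ then gives $S_k(n)\asymp W_n$, which completes the proof.

### 4.4 Proof of Theorem 1: the lower bound

Take $q_j\equiv0$ and let $\mathcal M=\{\xi_0=\dots=\xi_{k-1}=1\}$. On $\mathcal M$ the graph is maximal, and $Q(\mathcal M)\ge e^{-k}$ by Lemma 1. Let $\operatorname{ori}(G)$ be the number of admissible orientations of $G$. We claim that on $\mathcal M$,
$$\operatorname{ori}(G)\le(k+2)!\,X_r^2.\tag{10}$$

In any admissible order of a maximal graph, the numbers of earlier neighbors are $0,1,\dots,k-1,k,k,\dots$. The first $k+2$ vertices, in order, therefore determine the orientation. They span a copy of $K_{k+2}$ minus an edge, which is a knot.

Count these copies in the order given by the growth process. A copy with last vertex $j$ consists of $j$, the clique $N_j$, and a common neighbor $u<j$ of $N_j$. At most one such $u$ precedes $p_j$, because $|N_{p_j}|\le k$. So every such $u$ except the earliest ends a knot itself. There are thus at most $X_r$ choices of $j$ and at most $X_r$ choices of $u$, which proves (10).

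Since $\triangle(G)=\sum_je(N_j)$, formula (3) gives
$$\sum_{g\text{ maximal}}e^{F(g)}\ge W_n\,\mathbb E_Q\Big[\frac{1_{\mathcal M}\,e^{F(G)-\beta\triangle(G)}}{\operatorname{ori}(G)}\prod_jw_j\Big].$$
By Lemmas 1 and 2, with probability at least $e^{-k}/2$ the event $\mathcal M$ holds and $\Xi+X_r+\tilde X_r\le C$. Lemma 3 and (10) give the lower bound. ∎

### 4.5 Proof of Theorem 1: the upper bound

Counting every orientation would lose a power of $n$. We instead use weights $\rho(g,O)$ that sum to one over the admissible orientations of each $g$. Give the vertices independent uniform marks $U_v\in[0,1]$. Let $\rho(g,O)$ be the probability that $O$ maximizes $\sum_vU_v\deg^+_O(v)$. The maximizer is almost surely unique, because out-degrees determine the orientation.

Suppose $v$ has out-degree below $k$ and there is exactly one directed path from $u\ne v$ to $v$. Reverse that path. No directed cycle appears, since a cycle would supply a second path from $u$ to $v$. One unit of out-degree moves from $u$ to $v$. So $O$ can be the maximizer only if $U_v<U_u$.

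Call a vertex set $T$ a *tree* if it has a root of out-degree below $k$ to which every other member has exactly one directed path. For $O$ to be the maximizer, each root must have the smallest mark in its tree. Thus, for any family of disjoint trees,
$$\rho\le\prod_T|T|^{-1}.\tag{11}$$

Take a growth law with $q_j>0$ whenever $p_j\ge2$. By (3) and Lemma 3,
$$\sum_ge^{F(g)}\le W_ne^{\alpha kn}n^{\kappa(e^\beta-1)}\,\mathbb E_Q\Big[e^{C(\Xi+X_r+\tilde X_r)}\rho\prod_j\chi_j\Big].$$
Here $\chi_j=1/(1-q_j)$ if $N_j$ is full, and $\chi_j=C_0/(\bar p_jq_j)$ otherwise. The constant $C_0$ absorbs the term $O(D)$ in Lemma 3 and does not depend on the choice of the $q_j$. By Cauchy–Schwarz, Lemmas 1 and 2, and $\rho\le1$, it suffices to choose the $q_j$ so that
$$\mathbb E_Q\Big[\rho\prod_j\chi_j^2\Big]\le C.\tag{12}$$

*Growing the trees.* Put
$$\gamma=\tfrac12e^{-Bk^2},\qquad J=\Big\lceil\frac{16(2+8C_0^2)}\gamma\Big\rceil,\qquad\delta=\frac1{100J},\qquad\phi_j=j^{-\delta}+(j/n)^\delta.$$
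Let $L'=\max(L,j_0)$, where $j_0$ is a large constant. For $j\le L'$, take $q_j=1/\bar p_j$ if $p_j\ge2$. The conditional mean of $\chi_j^2$ is then at most $1+C/\bar p_j$. Given $p$, these steps contribute a factor at most $e^{C\Xi}$.

For $j>L'$ we maintain at most $J$ *active* trees, starting with none. Let $\ell$ be their number and $V$ their union before step $j$. Take $q_j=1/j$ if $\ell=J$, and $q_j=\sqrt{\phi_j}/j$ otherwise. After drawing $N_j$, update as follows.

- If $N_j$ is full and meets $V$ in exactly one vertex, add $j$ to the tree of that vertex.
- If $N_j$ misses $V$, start a new active tree $\{j\}$ when $N_j$ is non-full and $\ell<J$. Otherwise change nothing.
- In every other case, called a *collision*, retire all active trees.

Then retire any active tree of size at least $2j^{2\delta}$. By induction, an active tree consists of all current vertices from which its root is reachable, and each reaches it by one path. So the active and retired sets form a family of disjoint trees.

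For an active tree put $a_j(T)=\sum_{u\in T}\min(j/u,2)$, which lies between $|T|$ and $2|T|$. After step $j$, define
$$\Psi_j=\prod_{T\text{ retired}}\frac1{|T|}\ \prod_{T\text{ active}}\frac{\phi_j}{\sqrt{a_j(T)}}.$$
Retiring a tree because of its size does not increase $\Psi_j$. Since $\phi_n\ge1$, (11) gives $\rho\le2^J\Psi_n$.

Put $R=\Psi_j/\Psi_{j-1}$. We will show that for $j>L'$,
$$\mathbb E_Q[\chi_j^2R\mid\text{past}]\le1+C\sqrt{\phi_j}/j+Cj^{-1.9}.\tag{13}$$
The sum $\sum_{j\le n}\sqrt{\phi_j}/j$ is bounded in $n$. So (13) gives $\mathbb E_Q[\rho\prod\chi_j^2\mid p]\le Ce^{C\Xi}$, and (12) follows from Lemma 1.

*The one-step bound.* Condition on the past. Since $p_j>j/2$, the left side of (13) is at most
$$(1+2q_j)\,\mathbb E[R\mid\text{full}]+\frac{4C_0^2}{j^2q_j}\,\mathbb E[R\mid\text{non-full}].\tag{14}$$
The second coefficient is $O(j^{-0.99})$, and $|V|=O(j^{0.02})$. In a collision, $R\le(2j^\delta)^J=O(j^{0.01})$.

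For an active tree $T$, taken as it is before the step, put
$$\Delta_T=\frac{\#\{u\in T:u>j/2\}}j+1_{\{j\text{ joins }T\}}.$$
Without a collision, $a(T)$ increases by at least $\Delta_T$. Also $(\phi_j/\phi_{j-1})^\ell\le1+2\delta\ell/j$, and $(1+y)^{-1/2}\le1-y/4$ on $[0,1]$. So a full step without a collision has
$$R\le\Big(1+\frac{2\delta\ell}j\Big)\Big(1-\sum_T\frac{\Delta_T}{8|T|}\Big).\tag{15}$$

*Case 1: $p_j\in V$.* Every non-full step is a collision, and a full step is one with probability $O(|V|/j)$. Collisions therefore contribute $O(j^{-0.9})$ to (14). Otherwise $j$ joins the tree of $p_j$, and (15) gives $R\le(1+1/j)(1-j^{-0.02}/16)$. For large $j_0$, (14) is at most $1$.

*Case 2: $p_j\notin V$.* A collision has probability $O(|V|^2/j^2)$ in a full step and $O(|V|/j)$ in a non-full step. Collisions therefore contribute $O(j^{-1.9})$ to (14).

If $u\in T$ and $u\le j/2$, then $u<p_j$. A uniform full set meets $V$ exactly in $u$ with probability
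$$\frac{k-1}{p_j-1}\big(1-O(|V|/j)\big)\ge\frac1{2j}.$$
In a full step of $Q$, this probability is at least $\gamma/j$. The members $u>j/2$ enter the first term of $\Delta_T$ directly, and a collision has probability below $1/2$. Hence
$$\mathbb E[\Delta_T;\text{ no collision}\mid\text{full}]\ge\gamma|T|/j.$$
Since $2\delta\le\gamma/16$, (15) gives
$$\mathbb E[R;\text{ no collision}\mid\text{full}]\le1-\frac{\gamma\ell}{16j}.$$

A non-full step without a collision has $R\le2$ if $\ell=J$, and $R\le2\phi_j$ if $\ell<J$. Apart from the collision terms, (14) is thus at most
$$1+\frac{2+8C_0^2-\gamma J/16}j\le1\quad\text{if }\ell=J,\qquad\qquad1+\frac{(2+8C_0^2)\sqrt{\phi_j}}j\quad\text{if }\ell<J.$$
This proves (13), and with it Theorem 1. ∎

### 4.6 Graphs without knots, and the role of leaves

In this subsection $Q$ is the growth law with $\beta=0$ and $q_j\equiv0$. Given $p$, the sets $N_j$ are then independent, and
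$$Q(u\in N_j\mid p)\ge1/j\qquad\text{for }j>\max(L,2u).\tag{16}$$

*Proof of Theorem 2.* Choose constants $k\le m_0<m_1<m_2$ in turn so that, with probability at least $e^{-k}/2$, the event $\mathcal M$ holds together with the following:

1. every $r$-knot lies in $[m_0]$;
2. every $u\le m_0$ has at least three neighbors in $(m_0,m_1]$;
3. every $m_1$-knot lies in $[m_2]$.

Lemma 2 provides $m_0$ and $m_2$. Inequality (16) and the tightness of $L$ provide $m_1$.

By (3), at least $cW_n$ oriented graphs have these properties. Property 1 and (10) bound the number of orientations of each underlying graph. So they come from at least $cS_k(n)$ distinct graphs $g$.

For each such $g$, fix one such orientation and delete all edges among the first $m_0$ vertices. The resulting graph $g'\in\mathcal G_{n,k}$ has no $r$-knot. It remains to show that $g\mapsto g'$ is boundedly many-to-one.

The first $m_1$ vertices induce in $g'$ a graph of minimum degree at least two. Following out-edges shows that each of its components contains one of the first $m_0$ vertices, and these have degree at least three. So each component is an $m_1$-knot.

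The set of vertices lying in $m_1$-knots of $g'$ therefore contains both ends of every deleted edge. This set is determined by $g'$, and it has size at most $m_2$ by property 3. Each $g'$ thus has at most $2^{m_2^2}$ preimages. ∎

**Example (A stable count with a leaf).** Let $H_0$ be the graph on $[k+3]$ in which $[k+1]$ is a clique, $N_{k+2}=\{2,\dots,k+1\}$ and $N_{k+3}=\{1,\dots,k-1,k+2\}$. Form $H$ by attaching a leaf to $k+3$. The leaf is the only vertex of degree at most $k$, so $t_H$ is stable.

By Lemma 1, $G_{k+3}=H_0$ with $Q$-probability at least $c$. By (16), vertex $k+3$ has more than $\frac12\log n$ later neighbors with probability tending to one. From (3), (10) and Lemma 2, at least $cS_k(n)$ graphs have $t_H\ge\frac12\log n$.

In the model with the single statistic $t_H$ and $\theta>0$, we therefore have $c_k(\theta)\ge cS_k(n)n^{\theta/2}$. Thus $P_\theta(t_H=0)\to0$, whereas $P_0(t_H=0)\ge c$ by Theorem 2. These two laws are not mutually contiguous, although neither has a triangle term. So Theorems 1 and 3 do not extend to all stable subgraph counts, even though the lower bounds of Theorem 4 do.

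## 5 Discussion

For fixed $k\ge2$, the stability of subgraph counts cannot be strengthened to estimability. In the edge-triangle DERGM with fixed parameters, the graph has $kn-O_P(1)$ edges and about $\kappa e^{\theta_2}\log n$ triangles. The edge coefficient only changes the law of a bounded number of missing edges, and learning the triangle coefficient to accuracy $\epsilon$ with high confidence takes $\exp(\Omega(\epsilon^{-2}))$ nodes. These limits hold for every estimator, so no improvement in sampling or optimization can remove them.

The results are compatible with the non-degeneracy theorem of KPB, which concerns concentration on near-modes. To escape the lower bounds, a model must let $k$ grow, rescale its parameters with $n$, or use statistics other than stable subgraph counts. Two questions remain open here: how the minimax rates depend on a growing $k$, and how well a *positive* coefficient of a stable count with a leaf can be estimated.
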